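# One Coupling, One Limit: A Short Proof of the Certificate for Partially Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linhard and Filippone (2026) certify that a partially stochastic network is a universal conditional density approximator by counting the stochastic biases and the deterministic units of its first layer. Their proof normalizes an input-dependent noise, builds a map that recovers noise and input, and invokes two universality theorems. We prove the certificate directly. We write down one network whose only random parameters are biases, perturb all stochastic parameters at a common scale, and pass to the limit in a single expectation. The proof needs only the Stone–Weierstrass theorem, bounded convergence and calculus. It also gives more: entire sample paths are approximated, one stochastic bias suffices in every output dimension, and no unit has to be deterministic. We add short proofs of the same paper's theorems on prior scales and on type-II maximum a posteriori estimation.

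## 1 Introduction

A partially stochastic network draws some of its parameters at random and treats the rest as constants. Any method that chooses this split has to ask whether the resulting network can still represent the conditional distributions of interest.

Linhard and Filippone (2026), henceforth LF, learn the split and answer this question with a certificate. If the first layer has at least as many stochastic biases as there are outputs, and at least as many fully deterministic units as there are inputs, then the network is a universal conditional density approximator (UCDA). We regard this as their main result: it is the first guarantee in their abstract and has their longest proof. Since their main text also contains two statements labeled as theorems, we prove those as well.

The difficulty is that a mask may contain many more random parameters than the approximation needs. LF keep the surplus noise in the first layer and disentangle it from the input. They then remove the surplus noise in later layers by a separate argument. The disentangling is unnecessary. If the error is measured along sample paths, with the maximum over inputs *inside* the expectation, it is the mean of a bounded continuous function of the parameters. All surplus noise then disappears in one limit.

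This note contributes: **(1)** a self-contained proof of the certificate that cites no universality theorem for networks (Theorem 4.4, Corollary 4.5); **(2)** a weaker sufficient condition, obtained from the same proof (Corollary 4.6); **(3)** a proof of the gap in the prior scales from one stationarity equation in place of $D$ (Theorem 4.1); **(4)** a compact derivation of the type-II maximum a posteriori (MAP) characterization (Theorem 4.7).

## 2 Background

**Notation.** Inputs range over a nonempty compact set $\mathcal X\subset\mathbb R^{d_0}$. The law of a random vector $\mathbf Y$ is $p(\mathbf Y)$. The bounded-Lipschitz distance $d_{\mathrm{BL}}(P,Q)$ is the supremum of $|\int\chi\,dP-\int\chi\,dQ|$ over $1$-Lipschitz functions with $|\chi|\le1$. Hence, for random vectors on a common probability space,
$$
d_{\mathrm{BL}}\big(p(\mathbf Y),p(\mathbf Y')\big)\le \mathbb E\min\{2,\|\mathbf Y-\mathbf Y'\|\}. \tag{1}
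$$

**Partially stochastic neural networks.** A network with widths $d_1,\dots,d_L$ computes
$$
\mathbf f_1=\mathbf W_1\mathbf x+\mathbf b_1,\qquad \mathbf f_l=\mathbf W_l\,\varphi(\mathbf f_{l-1})+\mathbf b_l,\qquad \mathbf f(\mathbf x;\Theta)=\mathbf f_L,
$$
where $\varphi$ acts coordinatewise. A *mask* divides the parameters into a stochastic block $\Theta_s$ and a deterministic block $\Theta_d$. We call a random parameter vector *admissible* if $\Theta_d$ is constant and the coordinates of $\Theta_s$ are independent Gaussians with positive variances.

**Generators.** A *continuous generator* of $\mathbf Y\mid\mathbf X$ is a continuous map $\mathbf g:\mathcal X\times\mathbb R^m\to\mathbb R^{d_L}$ such that $\mathbf g(\mathbf x,\boldsymbol\xi)$ has law $p(\mathbf Y\mid\mathbf X=\mathbf x)$ for all $\mathbf x$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_m)$. The proof in LF takes $m=d_L$. We do the same in Corollary 4.5 and allow every $m$ in Corollary 4.6.

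## 3 Related Works

**Universality of stochastic networks.** Foong et al. (2020) approximate predictive means and variances with mean-field networks by making most parameter variances small. Farquhar et al. (2020) extend this to the distributions of the output coordinates, using a first layer that carries a noisy copy of the input and one noise unit. They need a stochastic form of the universal approximation theorem and a further step to pass from the noisy input to the true one. Sharma et al. (2023) prove universality for networks with Gaussian biases and deterministic weights, and LF reduce general masks to that theorem.

Our network follows these works, and the idea of shrinking variances is theirs. LF also observe, when discussing an experiment, that learnable scales let a fully stochastic network imitate a certified one. Our contribution is the short verification, valid for all masks at once.

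**Deterministic approximation.** Lemma A.1 is a form of the theorem of Leshno et al. (1993). We prove it so that no work is left in a citation. The method of mollifying the activation and differentiating in the weights is theirs; see also Mhaskar (1996) for the multivariate derivatives and Pinkus (1999) for a survey.

**Low-dimensional noise.** Bailey and Telgarsky (2018) and Perekrestenko et al. (2020) generate multivariate distributions from scalar noise with space-filling ReLU networks. We use the classical splitting of binary digits (Kallenberg, 2002) for the same purpose.

**Sparsity.** Lower bounds on the non-zero entries under $\ell_p$ penalties with $p<1$ appear in Chen et al. (2010) and Lu (2014). Kolb et al. (2025) relate deep weight factorization to such penalties by showing that optimal factors have equal magnitudes. LF derive this balance at stationary points, and our proof avoids it.

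## 4 Methods

We state the results in the order used by LF, with the main one in Section 4.2. Appendix A contains the proofs.

### 4.1 Learning the split

LF write the prior scale of a parameter in layer $l$ as $\sigma=H(u)$, where
$$
u=\omega^{(1)}\cdots\omega^{(D)},\qquad H(u)=(h(u)-h(0))^2,\qquad h(u)=\log(1+e^u).
$$
With all other variables fixed, their objective is, up to a constant,
$$
\mathcal L(\boldsymbol\omega)=\tilde{\mathcal L}(u)+\frac{\lambda_l}{D}\sum_{i=1}^D(\omega^{(i)})^2,\qquad \lambda_l>0.
$$

**Theorem 4.1 (Gap in the prior scales; LF).** *Let $D\ge3$ and $G_l>0$, and let $\boldsymbol\omega\ne\mathbf 0$ be a stationary point of $\mathcal L$ at which $|\tilde{\mathcal L}'(u)|\le G_l$. Then*
$$
|u|\ge t_l:=\Big(\frac{2\lambda_l}{DG_l}\Big)^{\frac D{D-2}}\qquad\text{and}\qquad\sigma\ge H(-t_l)>0.
$$

Only stationarity in the largest factor is needed.

### 4.2 Preserving expressiveness

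Let $S$ be the set of stochastic first-layer parameters and $U(S)$ the number of biases in $S$. Let $T$ be the set of first-layer units with no parameter in $S$. In this subsection $L\ge3$, and $\varphi$ is continuous, strictly monotone and not a polynomial.

**Definition 4.2 (UCDA).** A masked network is a UCDA if, for every target with a continuous generator and every $\varepsilon>0$, some admissible $\Theta$ satisfies
$$
\sup_{\mathbf x\in\mathcal X}d_{\mathrm{BL}}\big(p(\mathbf f(\mathbf x;\Theta)),\,p(\mathbf Y\mid\mathbf X=\mathbf x)\big)\le\varepsilon,
$$
once the hidden layers after the first are wide enough. The first layer keeps its width and mask, and the mask on the other layers is arbitrary.

**Remark 4.3.** LF leave the proviso on widths implicit and use it when they apply the theorem of Leshno et al. It cannot be dropped (Remark A.3).

**Theorem 4.4 (Approximation of sample paths).** *Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_m)$, and let $\mathcal E\subseteq\mathbb R^m$ be a Borel set with $\mathbb P(\boldsymbol\xi\in\mathcal E)=1$. For every continuous $\mathbf g:\mathcal X\times\mathcal E\to\mathbb R^{d_L}$ and every $\varepsilon>0$ there is an $N$ with the following property. Whenever*
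$$
U(S)\ge m,\qquad d_1,\dots,d_{L-2}\ge d_0+m,\qquad d_{L-1}\ge N,
$$
*there is an admissible $\Theta$, defined jointly with $\boldsymbol\xi$, such that*
$$
\mathbb E\,\max_{\mathbf x\in\mathcal X}\,\min\{2,\|\mathbf f(\mathbf x;\Theta)-\mathbf g(\mathbf x,\boldsymbol\xi)\|\}<\varepsilon .
$$

The certificate is the case $\mathcal E=\mathbb R^m$ with $m=d_L$.

**Corollary 4.5 (Deterministic certificate; LF).** *A masked network with $U(S)\ge d_L$ and $|T|\ge d_0$ is a UCDA, whichever other parameters are stochastic. These conditions can be tested in time linear in the number of first-layer parameters.*

Allowing $\mathcal E$ to omit a null set lets us improve both conditions.

**Corollary 4.6 (One stochastic bias).** *A masked network with $U(S)\ge1$ and $d_1\ge d_0+1$ is a UCDA, for generators of every noise dimension.*

If $d_1>d_0$, a repair therefore never needs to change more than one bias. The masks that LF learn on the UCI datasets have $d_1=100$, $d_0\le23$ and $U(S)\ge7$, so they satisfy Corollary 4.6 before any repair.

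### 4.3 Inference

Let $\ell(\boldsymbol\theta_d,\boldsymbol\theta_s)$ be the log-likelihood of the data $\mathcal D$. Give $\boldsymbol\theta_d\in\mathbb R^k$ the prior $\mathcal N(\hat{\boldsymbol\mu}_d,\tau^2\mathbf I_k)$ and $\boldsymbol\theta_s$ an independent Gaussian prior with density $p_s$. Write $\Pi_\tau$ for the joint posterior, and set
$$
Z(\boldsymbol\theta_d)=\int e^{\ell(\boldsymbol\theta_d,\boldsymbol\theta_s)}p_s(\boldsymbol\theta_s)\,d\boldsymbol\theta_s,\qquad
J_\tau(\boldsymbol\theta_d)=\log Z(\boldsymbol\theta_d)-\frac{\|\boldsymbol\theta_d-\hat{\boldsymbol\mu}_d\|^2}{2\tau^2}.
$$
We adopt the regularity assumptions of LF:

1. $\ell$ is continuously differentiable in $\boldsymbol\theta_d$.
2. $\|\nabla_{\boldsymbol\theta_d}\ell\|\le G(\boldsymbol\theta_s)(1+\|\boldsymbol\theta_d\|)^r$ for some $r\ge0$ and $G\in L^1(p_s)$.
3. $e^\ell$ is bounded and $Z>0$.

Let $\mathcal P_G$ consist of the densities $q_s$ of finite entropy under which $G$, $\log p_s$ and $\ell(\mathbf 0,\cdot)$ are integrable.

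**Theorem 4.7 (Type-II MAP; LF).** *For $\boldsymbol\theta_d\in\mathbb R^k$ and $q_s\in\mathcal P_G$, put $q_\varepsilon=\mathcal N(\boldsymbol\theta_d,\varepsilon^2\mathbf I_k)$ and*
$$
F(\boldsymbol\theta_d,q_s)=\mathrm{KL}\big(q_s\,\|\,p(\cdot\mid\mathcal D,\boldsymbol\theta_d)\big)-J_\tau(\boldsymbol\theta_d)+c,\qquad c=\log\int e^{J_\tau}.
$$
*There is a locally bounded function $C$ such that, for $0<\varepsilon\le1$,*
$$
\mathrm{KL}(q_\varepsilon\otimes q_s\|\Pi_\tau)=-\frac k2\log(2\pi e\varepsilon^2)+F(\boldsymbol\theta_d,q_s)+R_\varepsilon,\qquad
|R_\varepsilon|\le C(\boldsymbol\theta_d)\,\mathbb E_{q_s}[G]\,\varepsilon+\frac{k\varepsilon^2}{2\tau^2}.
$$
*A pair minimizes $F$ exactly when $\boldsymbol\theta_d$ maximizes $J_\tau$ and $q_s=p(\cdot\mid\mathcal D,\boldsymbol\theta_d)$.*

Here the gain is only in bookkeeping. We identify $R_\varepsilon$ as the change in $F$ under Gaussian smoothing and then use the same mean value estimate as LF.

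## 5 Conclusion

The certificate follows from one explicit network and the continuity of that network in its parameters. The proof needs no normalization of input-dependent noise, no argument for independence from the input, no recovery map and no separate treatment of later layers. It does not use the theorem of Sharma et al., and it proves the deterministic approximation step in a few lines.

### 5.1 Limitations and Future Work

**Prescribed scales.** Like the definition in LF, Definition 4.2 lets us choose the variances. Our results say nothing about scales fixed in advance, where the experiments of LF indicate that deterministic units do matter.

**Rates.** We give no bound on the width or on the required noise scale. The construction with one bias may need much wider layers than the one with $d_L$ biases.

### 5.2 AI Use Statement

An AI system wrote this note, including its proofs. They have not been formally verified or independently refereed.

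## A Theoretical Results and Proofs

### A.1 Learning the split

**Proof of Theorem 4.1.** Let $a\ne0$ be a factor of largest magnitude. The stationarity equation in that factor, multiplied by $a$, is $u\tilde{\mathcal L}'(u)+\frac{2\lambda_l}{D}a^2=0$. Hence $u\ne0$ and
$$
|u|^{2/D}\le a^2\le\frac{DG_l}{2\lambda_l}\,|u|,
$$
which gives $|u|\ge t_l$. Since $h$ is strictly increasing and convex, $|h(u)-h(0)|\ge h(0)-h(-t_l)>0$. Squaring gives the bound on $\sigma$. ∎

### A.2 Preserving expressiveness

**Lemma A.1 (after Leshno et al., 1993).** *Let $K$ be a compact metric space, $\mathbf v:K\to\mathbb R^n$ continuous and injective, and $\varphi$ continuous and not a polynomial. Then the functions $\varphi(\mathbf a\cdot\mathbf v+b)$, with $\mathbf a\in\mathbb R^n$ and $b\in\mathbb R$, span a dense subspace of $C(K)$.*

**Proof.** Let $V$ be the closed span, and let $\psi=\varphi*\eta$ with $\eta\in C_c^\infty(\mathbb R)$. Riemann sums for the convolution converge uniformly on compact sets, so $\psi(\mathbf a\cdot\mathbf v+b)\in V$. Difference quotients in $\mathbf a$ converge uniformly on $K$, so by induction all partial derivatives in $\mathbf a$ lie in $V$. At $\mathbf a=\mathbf 0$ this gives
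$$
\psi^{(|\alpha|)}(b)\,\mathbf v^\alpha\in V\qquad\text{for every multi-index }\alpha .
$$
The coefficient is non-zero for some $\eta$ and $b$. Otherwise every mollification of $\varphi$ would be a polynomial of degree less than $|\alpha|$, and by Lagrange interpolation so would their pointwise limit $\varphi$. Thus $V$ contains all polynomials in $\mathbf v$. These separate the points of $K$, so $V=C(K)$ by Stone–Weierstrass. ∎

**Proof of Theorem 4.4.** Since $\mathcal X$ is compact, the error
$$
\Delta(\boldsymbol\theta,\mathbf z):=\max_{\mathbf x\in\mathcal X}\min\{2,\|\mathbf f(\mathbf x;\boldsymbol\theta)-\mathbf g(\mathbf x,\mathbf z)\|\}
$$
is continuous in the parameter vector $\boldsymbol\theta$ and in $\mathbf z\in\mathcal E$. Choose a compact set $K_0\subseteq\mathcal E$ with $\mathbb P(\boldsymbol\xi\notin K_0)\le\varepsilon/4$. (For $\mathcal E=\mathbb R^m$ take a ball, and in general use inner regularity.)

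*Step 1: the network.* Let $\mathbf v(\mathbf x,\mathbf z)$ be the result of applying $\varphi$ to every coordinate of $(\mathbf x,\mathbf z)$, $L-2$ times in succession. This map is continuous and injective. Lemma A.1, applied to each coordinate of $\mathbf g$, gives an $N$, matrices $\mathbf A,\mathbf B$ and a vector $\mathbf b\in\mathbb R^N$ with
$$
\|\mathbf A\varphi(\mathbf B\mathbf v+\mathbf b)-\mathbf g\|\le\varepsilon/4\qquad\text{on }\mathcal X\times K_0 .
$$
Define a parameter vector $\boldsymbol\theta(\mathbf z)$ as follows, with all unmentioned entries equal to zero.

- In layer 1, $m$ of the stochastic biases take the values $z_1,\dots,z_m$, and $d_0$ other units copy $\mathbf x$.
- Layers $2,\dots,L-2$, if there are any, pass on these $d_0+m$ activations with identity weights.
- Layer $L-1$ applies $\mathbf B$ and $\mathbf b$, and layer $L$ applies $\mathbf A$.

Then $\mathbf f(\mathbf x;\boldsymbol\theta(\mathbf z))=\mathbf A\varphi(\mathbf B\mathbf v(\mathbf x,\mathbf z)+\mathbf b)$, so
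$$
\Delta(\boldsymbol\theta(\mathbf z),\mathbf z)\le\varepsilon/4\qquad\text{for }\mathbf z\in K_0. \tag{2}
$$

*Step 2: the limit.* Let $\boldsymbol\zeta$ be standard Gaussian on the stochastic coordinates, zero on the others, and independent of $\boldsymbol\xi$. For $t>0$, the vector $\Theta_t:=\boldsymbol\theta(\boldsymbol\xi)+t\boldsymbol\zeta$ is admissible: its deterministic coordinates are constant, and the others are independent Gaussians with variance $1+t^2$ or $t^2$. By bounded convergence and (2),
$$
\lim_{t\downarrow0}\mathbb E\,\Delta(\Theta_t,\boldsymbol\xi)=\mathbb E\,\Delta(\boldsymbol\theta(\boldsymbol\xi),\boldsymbol\xi)\le\frac\varepsilon4+2\cdot\frac\varepsilon4<\varepsilon .
$$
Take $\Theta=\Theta_t$ with $t$ small. ∎

**Proof of Corollary 4.5.** A unit with a stochastic bias is not in $T$, so $d_1\ge|T|+U(S)\ge d_0+d_L$. Apply Theorem 4.4 to the generator with $m=d_L$, and then apply (1) at each $\mathbf x$. A single scan of the first-layer mask computes $U(S)$ and $|T|$. ∎

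This completes the proof of the certificate. The rest of this subsection concerns the extension to one bias and the role of the widths.

**Proof of Corollary 4.6.** Let $\mathbf g$ be a generator with noise dimension $m$, and let $\xi\sim\mathcal N(0,1)$ have distribution function $\Phi$. On the set of $z$ for which $\Phi(z)$ is not a dyadic rational, the binary digits $\beta_1(z),\beta_2(z),\dots$ of $\Phi(z)$ are locally constant. The uniformly convergent series
$$
V_j(z)=\sum_{i\ge0}2^{-i-1}\beta_{im+j}(z),\qquad j=1,\dots,m,
$$
are therefore continuous on that set. The digits $\beta_i(\xi)$ are independent fair bits, so the $V_j(\xi)$ are independent and uniform on $[0,1]$.

Let $\mathcal E$ be the subset on which every $V_j$ lies in $(0,1)$. It is a Borel set of probability one. The map $\boldsymbol\kappa=(\Phi^{-1}\circ V_j)_{j\le m}$ is continuous on $\mathcal E$, and $\boldsymbol\kappa(\xi)\sim\mathcal N(\mathbf 0,\mathbf I_m)$. Apply Theorem 4.4 with noise dimension one to $\mathbf g(\mathbf x,\boldsymbol\kappa(z))$, and then apply (1). ∎

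**Remark A.2 (Other choices of widths).** We let only the last hidden layer grow with the accuracy. LF use the more general premise that layers $2,\dots,L$ can approximate continuous functions of the first-layer activations uniformly on compact sets. Under that premise, keep our first layer and approximate $\mathbf g\circ\varphi^{-1}$ on $\varphi(\mathcal X\times K_0)$. This gives (2) at once, and Step 2 is unchanged. Our argument thus covers every architecture covered by theirs.

**Remark A.3 (Fixed widths do not suffice).** Take $\varphi(t)=\max\{t,t/2\}$, $\mathcal X=[0,1]$ and $d_L=1$, with any mask. If all widths are fixed, there is an $M$ such that every realization of the network has at most $M$ affine pieces. Let $n=4M$ and $Y=\cos(\pi nX)$, and suppose Definition 4.2 holds with $\varepsilon=1/4$.

The test function $\min\{1,|y-(-1)^j|\}$ shows that $(-1)^jf(j/n;\Theta)>0$ with probability at least $3/4$. So the expected number of intervals $[j/n,(j+1)/n]$ whose endpoint values have strictly opposite signs is at least $n/2=2M$. But in any realization at most $M-1$ such intervals have a break point in their interior, and each affine piece contains at most one more. This is a contradiction.

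### A.3 Inference

**Proof of Theorem 4.7.** Assumption 3 makes $c$ finite. The mean value theorem gives
$$
|\ell(\boldsymbol\theta,\cdot)-\ell(\mathbf 0,\cdot)|\le G\,(1+\|\boldsymbol\theta\|)^r\|\boldsymbol\theta\|, \tag{3}
$$
so the integrals below converge absolutely. The density of $\Pi_\tau$ factors as $\pi_\tau(\boldsymbol\theta,\cdot)=e^{J_\tau(\boldsymbol\theta)-c}\,p(\cdot\mid\mathcal D,\boldsymbol\theta)$. Hence
$$
F(\boldsymbol\theta,q_s)=\mathbb E_{q_s}\log\frac{q_s}{\pi_\tau(\boldsymbol\theta,\cdot)}=\frac{\|\boldsymbol\theta-\hat{\boldsymbol\mu}_d\|^2}{2\tau^2}-\mathbb E_{q_s}\ell(\boldsymbol\theta,\cdot)+c'(q_s),
$$
where $c'(q_s)$ does not depend on $\boldsymbol\theta$. Averaging the middle expression over $\boldsymbol\theta\sim q_\varepsilon$ gives $\mathrm{KL}(q_\varepsilon\otimes q_s\|\Pi_\tau)+\frac k2\log(2\pi e\varepsilon^2)$. Therefore
$$
R_\varepsilon=\mathbb E\,F(\boldsymbol\theta_d+\varepsilon\boldsymbol\zeta,q_s)-F(\boldsymbol\theta_d,q_s),\qquad\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_k).
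$$
The quadratic term contributes $k\varepsilon^2/(2\tau^2)$. By the mean value theorem, the likelihood term contributes at most $C(\boldsymbol\theta_d)\mathbb E_{q_s}[G]\varepsilon$ in absolute value, where $C(\boldsymbol\theta_d)=\mathbb E[(1+\|\boldsymbol\theta_d\|+\|\boldsymbol\zeta\|)^r\|\boldsymbol\zeta\|]$.

For fixed $\boldsymbol\theta_d$, the divergence in $F$ is non-negative and vanishes only at $q^\star=p(\cdot\mid\mathcal D,\boldsymbol\theta_d)$. The claim on minimizers follows once $q^\star\in\mathcal P_G$. Since $q^\star/p_s$ is bounded, $G$ and $\log p_s$ are $q^\star$-integrable. So is $\ell(\boldsymbol\theta_d,\cdot)$, because $|\ell|e^\ell$ is bounded. It follows that $\log q^\star=\ell+\log p_s-\log Z$ is integrable and, by (3), so is $\ell(\mathbf 0,\cdot)$. ∎
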